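# Low-Rank Policies for the Linear Quadratic Regulator at Bounded Conditioning: A Global Approximation Scheme with an ETH-Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2020) proposed a nuclear-norm penalty for obtaining low-rank policies for the linear quadratic regulator (LQR). Their method targets a stationary point. We study what it costs to reach the global optimum.

Consider a known rational plant of dimension $n$, with $Q,R\succeq I$ and all data of operator norm at most $\kappa$. We compete with every stable policy that differs from a reference policy by rank at most $r$ and whose value matrix has norm at most $\kappa$. If such a policy exists, then for any penalty weight we find a stable policy that obeys the rank bound and has regularized cost within $\epsilon$ of the best competitor. No stable initial policy is needed.

For fixed $r$ and $\kappa$, the running time is at most $n^{O(1)}2^{O(\log^3(1/\epsilon))}$. It is also at most $(nk)^{O(k)}$, where $k=r^2\kappa\log(r\kappa/\epsilon)$. Under the Exponential Time Hypothesis (ETH), the exponent $k$ is optimal up to an absolute constant for every fixed $r$ and $\kappa$, already at weight zero. If the reference closed loop is symmetric, the factor $\kappa$ in the exponent drops to $\log^5\kappa$.

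## 1. Introduction

A feedback gain of rank $r$ passes only $r$ signals from the sensors to the actuators. This makes it cheap to store, transmit and apply. Low-rank corrections are also a natural way to adapt an existing controller. Park et al. (2020) cast these goals as a regularized LQR problem and introduced Structured Policy Iteration (S-PI), a proximal gradient method for it.

Without a regularizer, every stationary point of LQR is optimal when the initial covariance is positive definite (Fazel et al., 2018). Park et al. noted that this may fail after regularization, and they left open whether the stationary point is unique. It need not be (Appendix A). The main question is therefore whether the best low-rank policy can be computed at all when the plant is large.

We show that three quantities govern the difficulty: the rank, the conditioning, and the number of digits of accuracy. When they are fixed, the dimension contributes only a polynomial factor of absolute degree.

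**Summary of contributions.** The results use the norm bounds of Section 2.1. Unless stated otherwise, they compare against rank-$r$ corrections whose value matrix has norm at most $\kappa$.

- We give a deterministic global approximation scheme for rank-constrained LQR with any nuclear-norm weight. It covers open-loop unstable plants (Theorem 1).
- If the reference policy itself meets the bound $\kappa$, the restriction on competitors can be removed when the weight is zero or the initial covariance is well conditioned. We also give conditions under which the scheme solves the penalized problem with no rank constraint (Corollary 1).
- Under ETH, we prove that the exponent $r^2\kappa\log(1/\epsilon)$ is optimal for the rank-constrained problem. In particular, there is no fully polynomial scheme even for $r=1$ and $\kappa=2$ (Theorem 2).
- For a symmetric reference closed loop and fixed rank, we obtain a running time that is quasi-polynomial in $n$, $\kappa$ and $1/\epsilon$ jointly (Theorem 3). Without symmetry this regime is NP-hard.

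### 1.1 Preliminary and background

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Logarithms are to base 2. A matrix $Z$ is *$(C,\tau)$-stable* if $\|Z^t\|\le C(1-1/\tau)^t$ for all $t\ge0$.

All inputs are rational. Running times count bit operations and omit a factor polynomial in the input length. In running times, $n$ is the larger of the state and input dimensions. The symbol $\mathrm{poly}(r,\kappa)$ denotes an explicit polynomial bound that depends on nothing else.

#### 1.1.1 Background on LQR

Let $x_{t+1}=Ax_t+Bu_t$ and $u_t=Kx_t$, with $K\in\mathbb R^{m\times n}$ and $\Sigma_0=\mathbf E\,x_0x_0^T$. The policy $K$ is *stable* if $A_K=A+BK$ has spectral radius below one. Its value matrix $P(K)$ and covariance $\Sigma(K)$ then solve
$$P=Q+K^TRK+A_K^TPA_K,\qquad \Sigma=\Sigma_0+A_K\Sigma A_K^T .$$
The cost and its gradient are
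$$f(K)=\mathrm{Tr}(\Sigma_0P(K)),\qquad \nabla f(K)=2\big(RK+B^TP(K)A_K\big)\Sigma(K).$$

#### 1.1.2 Computing over quadratic maps

**Fact 1** (Grigoriev and Pasechnik, 2005, Theorem 1.2 and Remark 1.3). Let $q:\mathbb R^N\to\mathbb R^p$ have rational components of degree at most two, and let $g$ be a rational polynomial of degree $d$ on $\mathbb R^p$. In time $(dN)^{O(p)}$ one can decide whether $g\circ q$ has a real zero and, if so, compute one as an algebraic point. This point can be approximated at a further cost polynomial in its description and in the number of bits requested.

We also use *rational diagonalization*. Given a rational symmetric $M$, one can find a rational orthogonal $O$ and a rational diagonal $D$ with $\|M-ODO^T\|\le\eta$, in time polynomial in the input and $\log(1/\eta)$. It suffices to run Jacobi's method with each rotation replaced by a nearby rational one.

#### 1.1.3 The Exponential Time Hypothesis

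An instance of 1-in-3-SAT asks for an assignment that makes exactly one literal true in each three-literal clause.

**Fact 2** (Impagliazzo et al., 2001, with the reduction of Schaefer, 1978). The problem is NP-hard. Under ETH there is $c_0>0$ such that instances with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{c_0N})$.

### 1.2 Related work

**LQR with a low-rank policy.** S-PI and the ADMM method of Cho et al. (2023) are local methods. Gravell et al. (2019) observed that a convex penalty can destroy gradient dominance. General exact methods for rank constraints have no polynomial time guarantee (Bertsimas et al., 2020).

**Actuator design.** At weight zero, choosing a low-rank policy amounts to choosing an input subspace. In continuous time, Belabbas (2016) proved that a gradient flow finds the best subspace from almost every start, for stable plants, generic weights and sufficiently weak actuation. This is the closest global guarantee that we know. For a related criterion, Trélat and Zuazua (2026) show that the convex relaxation can force full rank.

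**Hardness in control.** Stabilization with bounded gain entries is NP-hard (Blondel and Tsitsiklis, 1997). So is static output feedback stabilization, even with one input (Löfberg, 2026; Ahmadi et al., 2026; Liu, 2026). In our hard instances the plant is a contraction and the whole state is measured, so the difficulty comes from the rank bound alone.

**Techniques.** Competing with uniformly stable policies follows Cohen et al. (2018). Tractability for a fixed number of quadratics goes back to Barvinok (1993); see also Bienstock (2016). The factored form of the nuclear norm is standard (Srebro et al., 2004). The last step of Lemma 4 adapts the orthogonality argument behind convexity of the joint essential numerical range (Li and Poon, 2009). Lemma 6 groups variables as in the $d$-SUM lower bound of Pătraşcu and Williams (2010). Theorem 3 exploits the effect behind eigenvalue decay in symmetric Lyapunov equations (Penzl, 2000).

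## 2. Globally Optimal Low-Rank Policy for LQR

### 2.1 Problem statement: low-rank regularized LQR

Given a reference policy $K^{\rm ref}$, possibly zero or unstable, and a weight $\lambda\ge0$, we consider
$$\text{minimize}\quad F(K)=f(K)+\lambda\|K-K^{\rm ref}\|_*\qquad\text{over stable }K\text{ with }\operatorname{rank}(K-K^{\rm ref})\le r. \tag{1}$$
Dropping the rank bound gives the nuclear-norm problem of Park et al. We write $A_0=A+BK^{\rm ref}$.

**Assumptions.** Integers $r\ge1$ and $\kappa\ge2$ are given. We assume $Q,R\succeq I$ and $\Sigma_0\succeq0$, and that $A,B,Q,R,\Sigma_0,K^{\rm ref}$ have operator norm at most $\kappa$. We also assume that
$$\mathcal K(r,\kappa)=\{K\text{ stable}:\ \operatorname{rank}(K-K^{\rm ref})\le r,\ P(K)\preceq\kappa I\}$$
is nonempty.

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a rational policy that is feasible for (1) and satisfies $F(K)\le\inf_{\mathcal K(r,\kappa)}F+\epsilon$. It need not lie in $\mathcal K(r,\kappa)$. The error is absolute, although $F$ may be of order $n$. Throughout,
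$$\ell=\log(r\kappa/\epsilon),\qquad k=r^2\kappa\,\ell .$$

For $K\in\mathcal K(r,\kappa)$, the Lyapunov equation gives $I+K^TK\preceq P(K)$ and $A_K^TP(K)A_K\preceq(1-1/\kappa)P(K)$. Hence
$$\|K\|\le\sqrt\kappa,\qquad \|K-K^{\rm ref}\|\le2\kappa,\qquad A_K\text{ is }(\sqrt\kappa,2\kappa)\text{-stable}. \tag{2}$$

In several cases one of the two restrictions defining $\mathcal K(r,\kappa)$ is automatic.

**Lemma 1.**

(a) If $K^{\rm ref}\in\mathcal K(r,\kappa)$ and $\lambda=0$, the value of (1) equals $\inf_{\mathcal K(r,\kappa)}F$.

(b) If $K^{\rm ref}\in\mathcal K(r,\kappa)$ and $\Sigma_0\succeq I$, the value of (1) equals $\inf_{\mathcal K(r,2r\kappa^3)}F$ for every $\lambda\ge0$.

(c) If $\lambda>0$, every stationary point $K$ of $F$, with no rank constraint, that has $P(K)\preceq\kappa I$ satisfies $\operatorname{rank}(K-K^{\rm ref})\le4\kappa^4\,\mathrm{Tr}(\Sigma_0)/\lambda$.

### 2.2 Compressed Policy Search

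Write $z=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$, $K_z=K^{\rm ref}+UV^T$ and $\|z\|^2=\|U\|_F^2+\|V\|_F^2$. Then $\|UV^T\|_*\le\|z\|^2/2$, with equality for the balanced factorization obtained from a singular value decomposition.

The algorithm describes the cost and the stability of $K_z$ by a short list of quadratic functions of $z$. It then optimizes over that list.

**Anchors.** An *anchor of width $s$* is a rational splitting
$$A_0=\bar A+X_0Y_0^T,\qquad X_0,Y_0\in\mathbb R^{n\times s},$$
in which $\bar A$ is $(C,\tau)$-stable for an integer $\tau\in[2\kappa,16\kappa]$, and $C,s,\|X_0\|,\|Y_0\|\le\mathrm{poly}(r,\kappa)$. The matrix $\bar A$ need not be achievable by feedback.

**Features.** Given an anchor, solve
$$\bar P=Q+(K^{\rm ref})^TRK^{\rm ref}+\bar A^T\bar P\bar A,\qquad \bar\Sigma=\Sigma_0+\bar A\bar\Sigma\bar A^T .$$
Define the following affine functions of $z$, where $\bar U$ has $s+r$ columns:
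$$X=[X_0,\ BU],\qquad Y=[Y_0,\ V],\qquad \bar U=[0,\ U],$$
$$\mathbf X=[X,\ \bar A\bar\Sigma Y],\qquad \mathbf Y=[Y,\ (K^{\rm ref})^TR\bar U+\bar A^T\bar PX].$$
Set
$$J_0=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad J_1=\begin{bmatrix}\bar U^TR\bar U+X^T\bar PX&I\\I&0\end{bmatrix},\quad J_2=\begin{bmatrix}Y^T\bar\Sigma Y&I\\I&0\end{bmatrix},$$
$$J_3=\mathbf Y^T\bar\Sigma\mathbf Y,\qquad G_t=\mathbf Y^T\bar A^t\mathbf X .$$
For a horizon $H$, the feature vector $q(z)$ lists the entries of $J_1,J_2,J_3,G_0,\dots,G_{H-1}$. It consists of $p=O((r+s)^2H)$ polynomials of degree at most two.

**Surrogate cost and stability certificate.** Let $\theta=1-1/(2\tau)$ and define
$$S_t=G_t+\sum_{j<t}G_{t-1-j}J_0S_j, \tag{3}$$
$$f_H=\mathrm{Tr}(\Sigma_0\bar P)+\mathrm{Tr}(J_1J_3)+\sum_{t<H}\mathrm{Tr}(J_1S_tJ_2S_t^T),\qquad c_H=\sum_{t<H}\theta^{-2t}\|S_t\|_F^2 .$$
Both are polynomials of degree $O(H)$ in the feature vector. A direct expansion of the finite-horizon cost would use order $H^2$ features. Getting a count linear in $H$ is what makes the final exponent tight.

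> **Algorithm 1: Compressed Policy Search**
>
> 1. If $K^{\rm ref}\in\mathcal K(r,\kappa)$, take the anchor $\bar A=A_0$ of width zero and go to step 4.
> 2. Compute the anchor of Lemma 2.
> 3. Run Algorithm 2 with compression and accuracy $1/2$, obtaining $(U_1,V_1)$. Replace the anchor by $\bar A=A_0+BU_1V_1^T$, $X_0=-BU_1$, $Y_0=V_1$.
> 4. Run Algorithm 2 with accuracy $\epsilon$, in whichever mode has the smaller time bound. Return the resulting policy.

> **Algorithm 2: Search from an anchor**
>
> 1. Choose $\Gamma,H,\delta$ as in Lemma 3 and form $q$.
> 2. Without compression, let $E$ be the whole space. With compression, use Lemma 4 to find a subspace $E$ that reproduces $q$ within $\delta$ on the ball $\|z\|\le2r\kappa$.
> 3. Using Fact 1 and bisection, solve to accuracy $\epsilon/10$ the program
> $$\min\ \big\{f_H(q(z))+\tfrac\lambda2\|z\|^2:\ z\in E,\ \|z\|\le2r\kappa,\ c_H(q(z))\le\Gamma+1\big\}. \tag{4}$$
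> 4. Return a close rational approximation of the point found.

### 2.3 Analysis of Compressed Policy Search

The proofs are in Appendix B. First, an anchor can be found without knowing any stable policy.

**Lemma 2.** An anchor with $s\le20r\kappa^6$ and $\tau=4\kappa$ can be computed in polynomial time.

Next, the features certify stability and determine the cost.

**Lemma 3.** For every anchor there are computable $\Gamma=\mathrm{poly}(r,\kappa)$, $H=O(\kappa\ell)$ and $\delta=2^{-O(\ell)}$ such that the following hold for all $\|z\|\le3r\kappa$.

(a) If $K_z\in\mathcal K(r,\kappa)$, then $c_H(q(z))\le\Gamma$.

(b) If $c_H(q(z))\le\Gamma+2$, then $A_{K_z}$ is $(\mathrm{poly}(r,\kappa),4\tau)$-stable and $|f(K_z)-f_H(q(z))|\le\epsilon/10$.

(c) Suppose $\|y-q(z)\|_\infty\le\delta$, and $c_H\le\Gamma+2$ at one of the points $y$ and $q(z)$. Then the values of $c_H$ at these points differ by at most $1$, and those of $f_H$ by at most $\epsilon/10$.

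The next lemma removes the dimension from the exponent. It needs no convexity of the range of $q$.

**Lemma 4.** Let $q_j(z)=z^TM_jz+b_j^Tz+c_j$, for $j=1,\dots,p$, be rational quadratics on $\mathbb R^N$ with $M_j$ symmetric and $\|M_j\|\le1$. Let $0<\delta<1$. In time $(2p/\delta)^{O(p)}N^{O(1)}$ one can compute a rational subspace $E$ of dimension at most $(2p/\delta)^{O(p)}$ with the following property. For every $\|z\|\le1$ there is $z'\in E$ such that
$$\|z'\|=\|z\|,\qquad\|q(z')-q(z)\|_\infty\le\delta .$$

**Proposition 1.** Algorithm 2 returns $\hat z$ such that $\|\hat z\|\le3r\kappa$, $K_{\hat z}$ is an $\epsilon$-solution, and $A_{K_{\hat z}}$ is $(\mathrm{poly}(r,\kappa),4\tau)$-stable. With $p=O((r+s)^2\kappa\ell)$, it takes time $(nk)^{O(p)}$ without compression and $2^{O(p^2\ell)}n^{O(1)}$ with compression.

**Theorem 1.** Under the assumptions of Section 2.1, for every $\lambda\ge0$, Algorithm 1 computes an $\epsilon$-solution in time
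$$2^{\mathrm{poly}(r,\kappa)}n^{O(1)}+\min\Big\{(nk)^{O(k)},\ 2^{O(k^2\ell)}n^{O(1)}\Big\}.$$
All implied constants are absolute. The first term is absent if $K^{\rm ref}\in\mathcal K(r,\kappa)$.

Combining this with Lemma 1 gives guarantees against unrestricted competitors.

**Corollary 1.**

(a) If $K^{\rm ref}\in\mathcal K(r,\kappa)$ and $\lambda=0$, the output is within $\epsilon$ of the global value of (1).

(b) If $K^{\rm ref}\in\mathcal K(r,\kappa)$ and $\Sigma_0\succeq I$, the same holds for every $\lambda$ when the algorithm is run with $2r\kappa^3$ in place of $\kappa$.

(c) Let $\lambda>0$ and $\mathrm{Tr}(\Sigma_0)\le\kappa$. Suppose the problem without a rank constraint has a global minimizer with $P(K)\preceq\kappa I$. Then taking $r=\lceil4\kappa^5/\lambda\rceil$ solves that problem within $\epsilon$, in time $n^{O(1)}2^{\mathrm{poly}(\kappa,1/\lambda)\log^3(1/\epsilon)}$.

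## 3. Toward Optimal Running Times

### 3.1 A matching lower bound

For symmetric $m\times m$ matrices $\Phi_d$ and $\Psi_d$, consider the function
$$\mathcal G(\Pi)=\sum_{d=1}^h\mathrm{Tr}(\Pi\Phi_d\Pi\Psi_d)$$
on orthogonal projectors $\Pi$ of rank $r$, and let $\mathcal G^\star$ be its minimum. We first realize $\mathcal G$ as an LQR cost, using one time delay for each term. The proofs are in Appendix C.

**Lemma 5.** Let $\|\Phi_d\|,\|\Psi_d\|\le1$, $r\le m$, $\kappa\ge2$ and $0<\xi<1$. In time polynomial in the input and $\kappa$, one can construct $A,B$ with $\|A\|\le1-1/\kappa$ and $\|B\|\le1$, and rationals $\alpha_0$ and $\alpha_1\in(0,1/2]$, such that for $Q=R=\Sigma_0=I$,
$$\Big|\inf_{K\text{ stable},\ \operatorname{rank}K\le r}f(K)-\alpha_0-\alpha_1\mathcal G^\star\Big|\le\alpha_1\xi,\qquad \log\frac1{\alpha_1}=O\Big(\frac h\kappa+\log\frac{r\kappa h}{\xi}\Big).$$

Next, each term of $\mathcal G$ can encode order $r^2$ choices of $b$ bits each.

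**Lemma 6.** Given $r$ and a 1-in-3-SAT instance with at most $\nu b$ variables and $\nu b$ clauses, one can construct $\mathcal G$ and $\xi\in(0,1)$ in time $\mathrm{poly}(r,\nu,2^b)$, with
$$m=r\nu2^b,\qquad h\le8\nu/r^2+5,\qquad\|\Phi_d\|,\|\Psi_d\|\le1,\qquad1/\xi\le\mathrm{poly}(r,\nu,2^b).$$
If the instance is satisfiable then $\mathcal G^\star\le0$. Otherwise $\mathcal G^\star\ge4\xi$.

Order $\kappa\log(1/\epsilon)$ delays remain visible at accuracy $\epsilon$. This accounts for the exponent in Theorem 1.

**Theorem 2.** Restrict (1) to $\lambda=0$, $K^{\rm ref}=0$, $Q=R=\Sigma_0=I$, $\|A\|\le1-1/\kappa$ and $\|B\|\le1$.

(a) Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $r\ge1$ and $\kappa\ge2$, no algorithm computes $\epsilon$-solutions for all $n$ and $\epsilon$ in time $O((nk)^{ck})$. No algorithm does so in time $2^{o(\log^2(1/\epsilon))}n^{O(1)}$ either.

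(b) Computing an $\epsilon$-solution is NP-hard in each of the following regimes:

- $r=1$ and $\kappa=2$, with $\epsilon$ given in binary;
- $r=1$, with $\kappa$ and $1/\epsilon$ polynomial in $n$;
- $\kappa=2$, with $r$ part of the input and $1/\epsilon$ polynomial in $n$.

### 3.2 Symmetric dynamics

The hard plants are delay lines, whose powers are far from linearly dependent. The powers of a symmetric contraction lie close to a space of small dimension. This gives a much faster algorithm for undirected networks, such as Laplacian systems. The proof is in Appendix D.

**Theorem 3.** Under the assumptions of Section 2.1, suppose $A+BK^{\rm ref}$ is symmetric, stable or not. For every $\lambda\ge0$, an $\epsilon$-solution can be computed in time
$$(nk)^{O(r^2\ell\log^5\kappa)} .$$

## 4. Conclusion and Discussion

At fixed rank and conditioning, low-rank LQR can be approximated globally in time polynomial in the dimension, with a degree independent of the accuracy. Under ETH, the best exponent in a bound of the form $(nk)^{ck}$ is of order $r^2\kappa\log(1/\epsilon)$. Symmetry reduces the dependence of this exponent on $\kappa$ from linear to polylogarithmic.

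These are complexity results for a known model. The constants are too large for Algorithm 1 to replace S-PI in practice, and we report no experiments.

Three questions remain open. When the dependence on $n$ must be a fixed polynomial, our bounds leave a gap between $2^{\log^2(1/\epsilon)}$ and $2^{\log^3(1/\epsilon)}$. The lower bound uses the rank constraint, and we do not prove it for the penalty alone. We also do not treat the model-free setting.

## References

- Ahmadi, A. A., Chaudhry, A., Narang, I., and Tang, Y. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
- Barvinok, A. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 1993.
- Belabbas, M.-A. Geometric methods for optimal sensor design. *Proc. R. Soc. A*, 2016.
- Bertsimas, D., Cory-Wright, R., and Pauphilet, J. Mixed-projection conic optimization: a new paradigm for modeling rank constraints. arXiv:2009.10395, 2020.
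- Bienstock, D. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.
- Blondel, V. and Tsitsiklis, J. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.
- Cho, M., Abdallah, A., and Rasouli, M. Low-rank LQR optimal control design over wireless communication networks. Preprint, 2023.
- Cohen, A., Hassidim, A., Koren, T., Lazic, N., Mansour, Y., and Talwar, K. Online linear quadratic control. *ICML*, 2018.
- Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- Gravell, B., Guo, Y., and Summers, T. Sparse optimal control of networks with multiplicative noise via policy gradient. arXiv:1905.13548, 2019.
- Grigoriev, D. and Pasechnik, D. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 2005.
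- Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- Li, C.-K. and Poon, Y.-T. The joint essential numerical range of operators: convexity and related results. *Studia Math.*, 2009.
- Liu, Z. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
- Löfberg, J. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
- Park, Y., Rossi, R., Wen, Z., Wu, G., and Zhao, H. Structured policy iteration for linear quadratic regulator. *ICML*, 2020. arXiv:2007.06202.
- Pătraşcu, M. and Williams, R. On the possibility of faster SAT algorithms. *SODA*, 2010.
- Penzl, T. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 2000.
- Schaefer, T. The complexity of satisfiability problems. *STOC*, 1978.
- Srebro, N., Rennie, J., and Jaakkola, T. Maximum-margin matrix factorization. *NeurIPS*, 2004.
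- Trélat, E. and Zuazua, E. Optimal actuator design across ranks and control horizons. arXiv:2609.37081, 2026.

## Appendix A. Discussion on Multiple Stationary Points

Take $n=m=2$, $A=0$, $B=Q=R=\Sigma_0=I$ and $\lambda=20$. Let $K(a,b)=\begin{bmatrix}0&a\\b&0\end{bmatrix}$ and $K^{\rm ref}=K(5,5)$. The policy $K(a,b)$ is stable exactly when $|ab|<1$, and then
$$F(K(a,b))=\frac{4+2a^2+2b^2}{1-a^2b^2}-2+20\big(|a-5|+|b-5|\big).$$
This function attains its minimum. It equals $152$ at $(5,0)$ and exceeds $162$ whenever $a=b$. By symmetry it has at least two minimizers.

On this plane $P(K)$ and $\Sigma(K)$ are diagonal, so $\nabla f=2(I+P)K\Sigma$ is antidiagonal. An antidiagonal matrix whose entries are subgradients of $|a-5|$ and $|b-5|$ is a subgradient of the nuclear-norm penalty. Both minimizers are therefore stationary points of $F$ on the full matrix space. The same example works for the entrywise $\ell_1$ distance to $K^{\rm ref}$.

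## Appendix B. Proofs for the Analysis of Compressed Policy Search

We write $\Delta=K-K^{\rm ref}$.

### Proof of Lemma 1

(a) Let $K$ be feasible, and let $U$ be an orthonormal basis of the range of $\Delta$. The policies $K^{\rm ref}+UZ$ are the policies of an ordinary LQR problem for $(A_0,BU)$, whose stage cost is positive definite. Its Riccati policy minimizes the value matrix in the semidefinite order. That value matrix is thus at most $P(K)$, and at most $P(K^{\rm ref})\preceq\kappa I$.

(b) It suffices to consider feasible $K$ with $F(K)\le F(K^{\rm ref})$. Put $D=P(K)-P(K^{\rm ref})$, with positive and negative parts $D_+$ and $D_-$. Then $\mathrm{Tr}(\Sigma_0D)\le0$.

Fix $t\ge0$. The conditions $\Delta A_0^jx=0$ for $j<t$ define a subspace of codimension at most $rt$. On it, the two policies have the same first $t$ stage costs, so
$$x^TDx\ge-(A_0^tx)^TP(K^{\rm ref})A_0^tx\ge-\kappa(1-1/\kappa)^t\|x\|^2 .$$
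Thus the $(rt+1)$-st smallest eigenvalue of $D$ is at least $-\kappa(1-1/\kappa)^t$. Summing gives $\mathrm{Tr}\,D_-\le r\kappa^2$. Hence
$$\|D_+\|\le\mathrm{Tr}(\Sigma_0D_+)\le\mathrm{Tr}(\Sigma_0D_-)\le r\kappa^3,$$
and $P(K)\preceq2r\kappa^3I$.

(c) By (2), $\|RK+B^TP(K)A_K\|\le2\kappa^3$. Also $\mathrm{Tr}\,\Sigma(K)\le f(K)\le\kappa\,\mathrm{Tr}\,\Sigma_0$. So $\|\nabla f(K)\|_*\le4\kappa^4\,\mathrm{Tr}\,\Sigma_0$. At a stationary point, $-\nabla f(K)/\lambda$ is a subgradient of the nuclear norm at $\Delta$. Such a subgradient has at least $\operatorname{rank}\Delta$ singular values equal to one. ∎

### Proof of Lemma 2

Let $N(P)=A_0^TPA_0-(1-1/\kappa)P$. For $K\in\mathcal K(r,\kappa)$, the form $N(P(K))$ is nonpositive on $\ker\Delta$, because $A_0=A_K$ there. It therefore has at most $r$ positive eigenvalues. Each is at most $4\kappa^5$, since $\|A_0\|\le2\kappa^2$.

Hence the system
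$$I\preceq P\preceq\kappa I,\qquad Z\succeq0,\qquad Z\succeq N(P),\qquad\mathrm{Tr}\,Z\le5r\kappa^5$$
is feasible, with slack in the last constraint. Move $P$ slightly toward $\frac32I$ and add a small multiple of $I$ to $Z$. This shows that the bounded feasible set contains a ball of radius $1/\mathrm{poly}(n,\kappa)$. The ellipsoid method therefore finds a rational feasible point in polynomial time.

Diagonalize $N(P)$ rationally with error $1/(8\kappa)$. Let $Y_0$ collect the orthonormal eigenvectors whose computed eigenvalues exceed $3/(8\kappa)$. By Weyl's inequality, $N(P)$ has at least $s$ eigenvalues above $1/(4\kappa)$, so $s\le20r\kappa^6$. On $\ker Y_0^T$ we have $x^TN(P)x\le\|x\|^2/(2\kappa)$, and so
$$(A_0x)^TP(A_0x)\le\big(1-\tfrac1{2\kappa}\big)x^TPx .$$

Set $X_0=A_0P^{-1}Y_0(Y_0^TP^{-1}Y_0)^{-1}$, so that $\|X_0\|\le2\kappa^3$. Then $\bar A=A_0-X_0Y_0^T$ equals $A_0\Pi$, where $\Pi$ is the $P$-orthogonal projection onto $\ker Y_0^T$. Thus $\bar A$ contracts the $P$-norm by a factor $1-1/(4\kappa)$, and it is $(\sqrt\kappa,4\kappa)$-stable. ∎

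### Proof of Lemma 3

Write $K=K_z$. For $\|z\|\le3r\kappa$, the matrices $\bar P,\bar\Sigma,\mathbf X,\mathbf Y,J_i$ have norm $\mathrm{poly}(r,\kappa)$.

*An exact formula.* We have $A_K=\bar A+XY^T$ and $XY^T=\mathbf XJ_0\mathbf Y^T$. The identity
$$A_K^t=\bar A^t+\sum_{j<t}\bar A^{t-1-j}XY^TA_K^j$$
shows that (3) yields $S_t=\mathbf Y^TA_K^t\mathbf X$. Expanding, with $K=K^{\rm ref}+\bar UY^T$, gives
$$D_1:=Q+K^TRK+A_K^T\bar PA_K-\bar P=\mathbf YJ_1\mathbf Y^T,$$
$$D_2:=\Sigma_0+A_K\bar\Sigma A_K^T-\bar\Sigma=\mathbf XJ_2\mathbf X^T .$$
If $K$ is stable, then
$$P(K)-\bar P=\sum_{t\ge0}(A_K^t)^TD_1A_K^t,\qquad\Sigma(K)-\bar\Sigma=\sum_{t\ge0}A_K^tD_2(A_K^t)^T .$$
The first identity gives $f(K)=\mathrm{Tr}(\Sigma_0\bar P)+\mathrm{Tr}(D_1\Sigma(K))$. Substituting the second,
$$f(K)=\mathrm{Tr}(\Sigma_0\bar P)+\mathrm{Tr}(J_1J_3)+\sum_{t\ge0}\mathrm{Tr}(J_1S_tJ_2S_t^T). \tag{5}$$

*(a)* Since $1-1/(2\kappa)\le1-1/\tau\le\theta^2$, (2) gives $\|S_t\|_F\le\mathrm{poly}(r,\kappa)\,\theta^{2t}$. So $c_H\le\mathrm{poly}(r,\kappa)\sum_t\theta^{2t}\le\Gamma$, where $\Gamma$ does not depend on $H$.

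*(b)* The matrix $Y^TA_K^aX$ is a block of $S_a$. Its norm is therefore at most $\sqrt{\Gamma+2}\,\theta^a$ for $a<H$. Expand $A_K^t$ according to the first and last occurrence of $XY^T$:
$$A_K^t=\bar A^t+\sum_{i+j=t-1}\bar A^iXY^T\bar A^j+\sum_{i+a+j=t-2}\bar A^iX(Y^TA_K^aX)Y^T\bar A^j .$$
We have $\|\bar A^i\|\le C\theta^{2i}$. For $t\le H$, each summand thus has norm at most $\mathrm{poly}(r,\kappa)\,\theta^t\theta^{i+j}$. Summing over $i$ and $j$ gives
$$\|A_K^t\|\le C_1\theta^t\qquad(t\le H),$$
where $C_1=\mathrm{poly}(r,\kappa)$ does not depend on $H$.

Let $\theta_1=1-1/(4\tau)$, so that $\theta\le\theta_1^2$. If $C_1\theta_1^H\le1$, then $\|A_K^H\|\le\theta_1^H$, and hence $\|A_K^t\|\le C_1\theta_1^t$ for all $t$. The terms $t\ge H$ of (5) then total at most $\mathrm{poly}(r,\kappa)\,\theta_1^{2H}$ in absolute value. Some $H=O(\kappa\ell)$ meets both requirements.

*(c)* Let $G,S$ belong to the point where $c_H\le\Gamma+2$, and let $G',S'$ belong to the other point. View them as series in a formal variable $w$, modulo $w^H$. The norm $|S|=\sum_{t<H}\|S_t\|_F$ is submultiplicative. Equation (3) says
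$$S=(I-wGJ_0)^{-1}G=G(I-wJ_0G)^{-1},$$
and likewise for $S'$. Therefore
$$S-S'=(I+wSJ_0)(G-G')(I+wJ_0S').$$
Here $|S|\le\sqrt{H(\Gamma+2)}$, $|G-G'|\le2(r+s)H\delta$, and $|S'|\le|S|+|S-S'|$. Once $(1+|S|)\,|G-G'|\le1/2$, we obtain
$$|S-S'|\le2(1+|S|)^2|G-G'| .$$
The quantities $H$, $\Gamma$, $r+s$, $\|J_i\|$ and $\theta^{-2H}$ are all at most $2^{O(\ell)}$. So $c_H$ and $f_H$ change by at most $2^{O(\ell)}\delta$, and some $\delta=2^{-O(\ell)}$ suffices. ∎

### Proof of Lemma 4

Let $\phi(z)=(z^TM_jz)_j$ and $\eta=\delta/7$. Let $\mathcal N$ be the set of points of the $\ell_1$ unit ball of $\mathbb R^p$ with coordinates in $(\eta/p)\mathbb Z$. It is an $\eta$-net of that ball in $\ell_1$, of size $(2p/\delta)^{O(p)}$. We use the following observation twice.

> **(S)** If $y,y_\mu\in[-1,1]^p$ and $\mu\cdot y\le\mu\cdot y_\mu+\alpha$ for all $\mu\in\mathcal N$, where $\alpha\ge0$, then $y$ is within $\alpha+2\eta$ of $\mathrm{conv}\{y_\mu\}$ in $\ell_\infty$.

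Otherwise some $v$ with $\|v\|_1=1$ satisfies $v\cdot(y-y_\mu)>\alpha+2\eta$ for all $\mu$. This fails for the net point nearest to $v$.

*Construction.* Put $D=(p+1)(|\mathcal N|+1)$. If $N\le D$, take $E=\mathbb R^N$. Otherwise, for each $\mu\in\mathcal N$, compute $\tilde M_\mu$ within $\eta$ of $\sum_j\mu_jM_j$, with a rational orthonormal eigenbasis and eigenvalues in $\eta\mathbb Z$. Define:

- $L_\mu$, the span of $D$ eigenvectors of $\tilde M_\mu$ with the largest eigenvalues;
- $L=\sum_\mu L_\mu+\mathrm{span}\{b_j\}$;
- $E_\mu$, the sum of the projections of $L$ onto the eigenspaces of $\tilde M_\mu$;
- $E=\sum_\mu E_\mu$.

Each $E_\mu$ contains $L$ and is invariant under $\tilde M_\mu$. There are $O(1/\eta)$ eigenspaces, so $\dim E=O(p|\mathcal N|^3/\eta)$. This gives the dimension and time bounds.

*Step 1: replace $z$ by a mixture.* Write $z=z_\mu+w_\mu$ with $z_\mu\in E_\mu$ and $w_\mu\perp E_\mu$. Since $z_\mu^T\tilde M_\mu w_\mu=0$,
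$$\mu\cdot\phi(z)\le\mu\cdot\big(\phi(z_\mu)+\phi(w_\mu)\big)+\eta .$$
By (S), there are convex weights $a_\mu$ such that $\sum_\mu a_\mu(\phi(z_\mu)+\phi(w_\mu))$ is within $3\eta$ of $\phi(z)$.

Let $\bar z=\sum_\mu a_\mu z_\mu\in E$. The vectors $w_\mu$, $z-\bar z$ and $z_\mu-\bar z$ all lie in $L^\perp$. Every quadratic form $\psi$ satisfies
$$\sum_\mu a_\mu\big(\psi(z_\mu)+\psi(w_\mu)\big)=\psi(\bar z)+\sum_\mu a_\mu\big(\psi(z_\mu-\bar z)+\psi(w_\mu)\big).$$
Taking $\psi=\|\cdot\|^2$ gives
$$t:=\|z\|^2-\|\bar z\|^2=\sum_\mu a_\mu\big(\|z_\mu-\bar z\|^2+\|w_\mu\|^2\big)\in[0,1].$$
If $t=0$, the choice $z'=\bar z$ works. Otherwise, taking the components of $\phi$ for $\psi$ gives
$$\|\phi(z)-\phi(\bar z)-ty\|_\infty\le3\eta,$$
where $y$ is a convex combination of values of $\phi$ at unit vectors of $L^\perp$.

*Step 2: realize the mixture by one vector.* Choose unit vectors $e_\mu\in L_\mu$ one at a time. Require $e_\mu$ to be orthogonal to $\bar z$, to all $M_j\bar z$ and $b_j$, and to $e_{\mu'}$ and all $M_je_{\mu'}$ for each earlier $\mu'$. These are fewer than $D$ linear conditions, so the choice is possible.

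For unit $w\in L^\perp$ we have $w^T\tilde M_\mu w\le e_\mu^T\tilde M_\mu e_\mu$. Hence $\mu\cdot y\le\mu\cdot\phi(e_\mu)+2\eta$. By (S), there are convex weights $a'_\mu$ with $\|y-\sum_\mu a'_\mu\phi(e_\mu)\|_\infty\le4\eta$. Set
$$z'=\bar z+\sum_\mu\sqrt{ta'_\mu}\;e_\mu\in E .$$
All cross terms vanish. So $\|z'\|=\|z\|$, $b_j^Tz'=b_j^Tz$, and $\|\phi(z')-\phi(z)\|_\infty\le7\eta=\delta$. ∎

### Proof of Proposition 1

The linear and quadratic parts of each feature have norm $\mathrm{poly}(r,\kappa)$. After rescaling, Lemma 4 therefore gives the subspace required in step 2, with $\dim E\le2^{O(p\ell)}$.

*Correctness.* Let $K\in\mathcal K(r,\kappa)$ have balanced factorization $z$. By (2), $\|z\|^2=2\|\Delta\|_*\le4r\kappa$. Take $z'\in E$ with the same norm and with features within $\delta$. By Lemma 3, $z'$ is feasible for (4), with objective at most $F(K)+2\epsilon/10$. The point found in step 3 thus has objective at most $F(K)+3\epsilon/10$.

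Round its coordinates to $O(\ell+\log n+\log(1+\lambda))$ bits. This gives $\hat z$ with $\|\hat z\|\le3r\kappa$, changes the features by at most $\delta/2$, and changes the penalty by at most $\epsilon/10$. Lemma 3(c) gives $c_H(q(\hat z))\le\Gamma+2$. Lemma 3(b) then gives the stability claim, and
$$F(K_{\hat z})\le f(K_{\hat z})+\tfrac\lambda2\|\hat z\|^2\le F(K)+6\epsilon/10 .$$

*Running time.* A bisection step asks whether three inequalities $g_i(q(z),\|z\|^2)\le0$ have a common solution in $E$. With slack variables $\sigma_i$, this is the single equation $\sum_i(g_i+\sigma_i^2)^2=0$. It has degree $O(H)$ in $p+4$ quadratics of $\dim E+3$ variables. Expanding it and applying Fact 1 takes time $(H\dim E)^{O(p)}$.

On the feasible set, the objective lies within $\mathrm{poly}(r,\kappa)(1+\lambda)$ of $\mathrm{Tr}(\Sigma_0\bar P)$. So $O(\ell+\log(1+\lambda))$ steps suffice. Substituting $\dim E=(n+m)r$ or $\dim E\le2^{O(p\ell)}$ gives the two bounds. ∎

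### Proof of Theorem 1

If step 1 applies, its anchor is valid by (2). Otherwise step 3 has $p=\mathrm{poly}(r,\kappa)$, so it takes time $2^{\mathrm{poly}(r,\kappa)}n^{O(1)}$. By Proposition 1 it produces an anchor of width $r$ with $\tau=16\kappa$. In both cases step 4 has $s\le r$ and $p=O(k)$. Proposition 1 completes the proof. ∎

## Appendix C. Proofs for the Lower Bound

### Proof of Lemma 5

Let $\rho=1-1/\kappa$. We build a nilpotent $A$ and take $B=\beta\hat B$ for a small $\beta$. Define
$$P_0=\sum_{t\ge0}(A^t)^TA^t,\quad\Omega=\sum_{t\ge1}A^t(A^t)^T,\quad T_d=\hat B^TP_0A^d\hat B,\quad W_d=\hat B^TP_0A^d\Omega P_0\hat B .$$
With $w=10h\kappa^3$, we will arrange that
$$T_0=5wI,\qquad W_0=wI,\qquad T_d=\rho^d\Phi_d,\qquad W_d=\rho^{2h+2-d}\Psi_d\quad(1\le d\le h), \tag{6}$$
and that $T_d=W_d=0$ for $d>h$.

*The plant.* The state is a direct sum of registers that share the input. A register of depth $l$ has blocks $x^0,\dots,x^l$ and dynamics
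$$x^j_{t+1}=\rho\,x^{j+1}_t+\beta B_ju_t,\qquad x^{l+1}=0 .$$
Thus $\|A\|\le\rho$. On block $j$, the matrices $P_0$ and $\Omega$ are the scalars
$$p_j=\sum_{i=0}^j\rho^{2i},\qquad\gamma_j=\sum_{i=1}^{l-j}\rho^{2i},$$
both at most $\kappa$. The register contributes
$$\rho^d\sum_jp_jB_j^TB_{j+d}\ \text{ to }T_d,\qquad\rho^d\sum_jp_j\gamma_{j+d}p_{j+d}B_j^TB_{j+d}\ \text{ to }W_d .$$

For $d=1,\dots,h$, put $\Psi_d'=\rho^{2(h-d)}\Psi_d/p_d$ and use two registers, with all unlisted $B_j$ equal to zero:

- depth $d$, with $B_0=\Phi_d-\Psi'_d$ and $B_d=I$;
- depth $d+1$, with $B_0=\Psi_d'$ and $B_d=I$.

Among positive lags, these registers contribute only at lag $d$. The first has $\gamma_d=0$ and the second has $\gamma_d=\rho^2$. This gives (6) for all positive lags.

So far $T_0,W_0\preceq wI$. Add a register of depth $1$ with $B_1=0$ and $\rho^2B_0^TB_0=wI-W_0$. Now $W_0=wI$, and $T_0\preceq5wI$ because $\rho\ge1/2$. Then add a register of depth $0$ with $B_0^TB_0=5wI-T_0$, which changes only $T_0$. This completes (6).

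These last two factors can be chosen rational and of polynomial size. Symmetric elimination writes a rational positive semidefinite matrix as $\sum_id_iv_iv_i^T$ with $d_i>0$. Each $d_i=a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$.

*The cost of an input subspace.* Let $U$ have $r$ orthonormal columns. Under inputs $u_t=Us_t$, with $s$ square summable, the total cost is
$$x_0^TP_0x_0+2\beta\langle g,s\rangle+\langle s,(I+\beta^2\mathcal T)s\rangle .$$
Here $g_t=U^T\hat B^TP_0A^{t+1}x_0$, and $\mathcal T\succeq0$ has blocks $\mathcal T_{t,t'}=U^TT_{|t-t'|}U$. In particular $\|\mathcal T\|\le5w+2h\le6w$.

The minimum over $s$ is attained by the Riccati policy for $(A,BU)$, which is stable. So the best cost among stable policies with range in that of $U$ is
$$\mathrm{Tr}\,P_0-\beta^2\,\mathrm{Tr}\big((I+\beta^2\mathcal T)^{-1}\mathcal W\big),\qquad\mathcal W=\mathbf E\,gg^T .$$
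The operator $\mathcal W$ is finitely supported, and $\sum_t\mathcal W_{t+d,t}=U^TW_dU$. By (6),
$$\mathrm{Tr}\,\mathcal W=wr,\qquad\mathrm{Tr}(\mathcal{TW})=5w^2r+2\rho^{2h+2}\mathcal G(UU^T).$$
Now use
$$(I+\beta^2\mathcal T)^{-1}=I-\beta^2\mathcal T+\beta^4\mathcal T^2(I+\beta^2\mathcal T)^{-1}.$$
The best cost is within $36\beta^6w^3r$ of $\alpha_0+\alpha_1\mathcal G(UU^T)$, where
$$\alpha_0=\mathrm{Tr}\,P_0-\beta^2wr+5\beta^4w^2r,\qquad\alpha_1=2\beta^4\rho^{2h+2}.$$

Let $\beta$ be the largest power of $1/2$ with $18\beta^2w^3r\le\xi\rho^{2h+2}$. The error is then at most $\alpha_1\xi$, and $\|B\|^2\le\beta^2\|T_0\|\le1$. The bound on $\alpha_1$ follows from $\log(1/\rho)=O(1/\kappa)$. Every policy of rank at most $r$ has its range inside that of some $U$, so minimizing over $U$ proves the lemma. ∎

### Proof of Lemma 6

*Step 1: a quartic on a sphere.* Pad the variables and split them into $\nu$ groups of size $b$. Split the clauses into $\nu$ batches of size at most $b$, and number the clauses of each batch $e=0,1,\dots$.

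An *item* $i$ is a group together with an assignment of its variables. Give the items of each group distinct labels $t_i\in\{1,\dots,2^b\}$. For batch $l$, define
$$c_{il}=\sum_e4^e\cdot\#\{\text{literals of clause }e\text{ made true by }i\},\qquad c_l^\star=\sum_e4^e .$$
When one item is chosen from each group, no carries occur in base 4. So the choice satisfies the instance exactly when $\sum_ic_{il}=c^\star_l$ for every $l$, with the sum over the chosen items.

For a unit vector $x$ indexed by the $\nu2^b$ items, put $\pi_i=\nu x_i^2$ and $\sigma_a=\sum_{i\in a}\pi_i$ for each group $a$. Define
$$g(x)=\sum_a\Big[\sigma_a\sum_{i\in a}\pi_it_i^2-\Big(\sum_{i\in a}\pi_it_i\Big)^2\Big]+\sum_a\big(\sigma_a-\|x\|^2\big)^2+\sum_l\Big(\sum_i\pi_ic_{il}-c_l^\star\|x\|^2\Big)^2 .$$
This has the form $\sum_{j=1}^{4\nu}(x^TM_jx)(x^TM_j'x)$ with integer diagonal matrices $M_j,M_j'$. The bracket for group $a$ equals
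$$\sum_{i<i'}\pi_i\pi_{i'}(t_i-t_{i'})^2\ \ge\ \tfrac12\sigma_a\big(\sigma_a-\max_{i\in a}\pi_i\big).$$
Thus $g\ge0$, and a satisfying assignment gives a zero of $g$.

Conversely, suppose $g(x)\le\zeta^2$, where $\zeta=1/(8\nu4^b)$. Then $|\sigma_a-1|\le\zeta$ and $\sigma_a-\max_{i\in a}\pi_i\le4\zeta^2\le2\zeta$. On each group, $\pi$ is therefore within $5\zeta$ in $\ell_1$ of the indicator of its heaviest item. Choosing these items violates each equation by at most $\zeta+5\zeta\nu4^b<1$. The violations are integers, so they vanish. Hence $g>\zeta^2$ on the whole sphere if the instance is unsatisfiable.

*Step 2: packing $r(r+1)/2$ products into each term.* Work in $\mathbb R^r\otimes\mathbb R^{\nu2^b}$, and view matrices as $r\times r$ arrays of blocks. Give each $j\le4\nu$ its own slot $(d,a,a')$, with $a\le a'\le r$ and $d\le\lceil8\nu/r^2\rceil$.

Put $M_j$ in blocks $(a,a')$ and $(a',a)$ of $\Phi_d$. Put $M_j'/2$ in the same blocks of $\Psi_d$, or $M_j'$ if $a=a'$. The resulting function $\mathcal G_0$ satisfies
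$$\mathcal G_0(I_r\otimes xx^T)=g(x).$$
On projectors it is $L$-Lipschitz in the Frobenius norm, for a computable integer $L=\mathrm{poly}(r,\nu,2^b)$.

It remains to force $\Pi$ close to the form $I_r\otimes xx^T$. Let $Z_1=\mathrm{diag}(1,\dots,r)\otimes I$ and $Z_2=\mathbf 1\mathbf 1^T\otimes I$, and define $\omega\ge0$ by
$$\omega^2=\sum_{i=1}^2\|Z_i\Pi-\Pi Z_i\|_F^2=2\sum_{i=1}^2\big(\mathrm{Tr}(\Pi Z_i^2\Pi I)-\mathrm{Tr}(\Pi Z_i\Pi Z_i)\big).$$
This uses four further terms of the allowed form.

The commutator with $Z_1$ shows that the off-diagonal blocks of $\Pi$ have total Frobenius norm at most $\omega$. So the commutator of $Z_2$ with the block diagonal of $\Pi$ has Frobenius norm at most $(2r+1)\omega$. Its blocks are the differences $\Pi_{a'a'}-\Pi_{aa}$. Therefore
$$\|\Pi-I_r\otimes\Pi_{11}\|_F\le4r\omega .$$
Let $x$ be a top unit eigenvector of $\Pi_{11}$. Then $I_r\otimes xx^T$ is a nearest rank-$r$ projector to $I_r\otimes\Pi_{11}$. Hence $\|\Pi-I_r\otimes xx^T\|_F\le8r\omega$.

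Set $\mathcal G=\mathcal G_0+\Lambda\omega^2$ with $\Lambda=32r^2L^2/\zeta^2$. A satisfiable instance has $\mathcal G^\star\le0$. For an unsatisfiable instance, every $\Pi$ satisfies
$$\mathcal G(\Pi)\ge\zeta^2-8rL\omega+\Lambda\omega^2\ge\zeta^2/2 .$$
Finally, divide all the matrices by an integer $C=\mathrm{poly}(r,\nu,2^b)$ that bounds their norms, and take $\xi=\zeta^2/(8C^2)$. ∎

### Proof of Theorem 2

Apply Lemma 6 and then Lemma 5, and set $\epsilon=\alpha_1\xi$. Since $P(0)=P_0\preceq\kappa I$, Lemma 1(a) applies. An $\epsilon$-solution $K$ therefore satisfies
$$f(K)\le\alpha_0+2\epsilon\ \text{ if the instance is satisfiable},\qquad f(K)\ge\alpha_0+3\epsilon\ \text{ otherwise}.$$
The value $f(K)$ is computed exactly by solving a linear system. So an $\epsilon$-solution decides the instance.

(a) Fix $r$ and $\kappa$. Given an instance with at most $N$ variables and $N$ clauses, take
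$$b=\big\lceil\sqrt{N/(r^2\kappa)}\big\rceil,\qquad\nu=r^2\kappa b .$$
Then $\nu b\ge N$ and $h\le8\kappa b+5$. For large $N$ we have $b\ge\log(r\kappa)$ and $r^2\kappa b^2\le4N$. With absolute constants, the reduction takes time $2^{O(b)}$, and
$$\log n=O(b),\qquad\log(1/\epsilon)=O(h/\kappa+b)=O(b),\qquad k=O(r^2\kappa b).$$
Thus $k\log(nk)\le C_2N$ for an absolute constant $C_2$, and $\log^2(1/\epsilon)=O(N)$. Any polynomial in the input length is $2^{O(\sqrt N)}$.

The two hypothetical algorithms would decide the instance in time $2^{cC_2N+O(\sqrt N)}$ and $2^{o(N)}$, apart from a fixed power for evaluating $f(K)$. For a small absolute $c$, both contradict Fact 2.

(b) Take $b=1$ and $\nu=N$, so that the reduction runs in polynomial time and $n\ge N$. The choice $(r,\kappa)=(1,2)$ gives $\log(1/\epsilon)=O(N)$. The choices $(1,N)$ and $(\lceil\sqrt N\rceil,2)$ give $h/\kappa=O(1)$, and hence $1/\epsilon=\mathrm{poly}(N)$. ∎

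## Appendix D. Proof for Symmetric Dynamics

### Proof of Theorem 3

*Step 1: there are few slow or unstable modes.* We claim that $A_0$ has $O(r\log^2\kappa)$ eigenvalues $x$ with $|x|\ge1-1/(4\kappa)$, counted with multiplicity.

Fix $K\in\mathcal K(r,\kappa)$ and let $\rho_0=1-1/(2\kappa)$. Since $\|A_0\|\le2\kappa^2$, these eigenvalues lie in $O(\log\kappa)$ intervals, each of the form $\pm[\rho_0+2w,\rho_0+4w]$ with $w\ge1/(8\kappa)$. On the complex disc of radius $2w$ about the center of such an interval, (2) gives
$$\|(\zeta I-A_K)^{-1}\|\le\frac{\sqrt\kappa}{|\zeta|-\rho_0}\le8\kappa^{3/2}.$$
By Cauchy's estimates, the first $j$ Taylor terms approximate the resolvent on the interval within $16\kappa^{3/2}2^{-j}$.

A unit eigenvector $v$ of $A_0$ with eigenvalue $x$ satisfies
$$v=-(xI-A_K)^{-1}B\Delta v .$$
The matrix $B\Delta$ has rank at most $r$ and norm at most $2\kappa^2$. So for some $j=O(\log\kappa)$, all unit eigenvectors belonging to the interval lie within $1/2$ of one subspace of dimension at most $rj$.

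The squared lengths of the projections of an orthonormal family onto this subspace sum to at most $rj$. Each is at least $3/4$. The interval therefore contains at most $4rj/3$ eigenvalues, which proves the claim.

*Step 2: a narrow anchor.* Diagonalize $A_0$ rationally with error $1/(16\kappa)$. Let $X_0Y_0^T$ be the part of the computed matrix whose eigenvalues have modulus above $1-3/(16\kappa)$, with $Y_0$ the corresponding eigenvectors. By Weyl's inequality and Step 1, $s=O(r\log^2\kappa)$. The matrix $\bar A=A_0-X_0Y_0^T$ is symmetric and has norm at most $1-1/(8\kappa)$. This is an anchor with $\tau=8\kappa$. Take $\Gamma,H,\delta$ from Lemma 3.

*Step 3: fewer features.* Let $\eta=2^{-O(\ell)}$ be sufficiently small. Let $\tilde A$ be rationally diagonalized, with $\|\tilde A-\bar A\|\le\eta/H$ and $\|\tilde A\|\le1-1/(16\kappa)$. Then $\|\tilde A^t-\bar A^t\|\le\eta$ for $t<H$.

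Partition the spectrum of $\tilde A$ among the $O(\log\kappa)$ intervals $\pm[1-2^{-i},1-2^{-i-1}]$, $i\ge0$, that it meets. Let $\Pi_1,\Pi_2,\dots$ be the corresponding spectral projectors. For each interval, the concentric disc of twice its radius lies in the unit disc. So Taylor polynomials of degree $O(\ell)$ approximate every power $x^t$ on that interval within $\eta$.

Each $\bar A^t$ with $t<H$ is thus within $2\eta$ of a computable rational combination of the $O(\ell\log\kappa)$ matrices $\Pi_a\tilde A^j$. Substituting these combinations in $G_t$ gives a map $\tilde q$ with
$$\|\tilde q(z)-q(z)\|_\infty\le\delta/2\qquad\text{for }\|z\|\le3r\kappa .$$
The map $\tilde q$ is a linear function of
$$p'=O\big((r+s)^2\ell\log\kappa\big)=O(r^2\ell\log^5\kappa)$$
quadratics, namely the entries of $J_1,J_2,J_3$ and of the matrices $\mathbf Y^T\Pi_a\tilde A^j\mathbf X$.

*Step 4: the search.* Solve (4) on the whole space, with $\tilde q$ in place of $q$. By Lemma 3, the balanced factorization of any $K\in\mathcal K(r,\kappa)$ is feasible, with objective at most $F(K)+2\epsilon/10$.

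Round the computed point $z$ to $\hat z$ as in Proposition 1. Then $q(\hat z)$ is within $\delta$ of $\tilde q(z)$. Parts (c) and (b) of Lemma 3 show that $K_{\hat z}$ is stable and that $F(K_{\hat z})\le F(K)+6\epsilon/10$.

The polynomials involved have degree $O(H)$ in $p'+4$ quadratics. By Fact 1, the running time is $(nk)^{O(p')}$. ∎
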